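# The limit law of Ward's hierarchical clustering for weakly separated high-dimensional Gaussian populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply Ward's method to $n$ observations from a fixed number of spherical Gaussian populations in $\mathbb R^d$. We assume that the class sizes are comparable, the variances are $1+O(d^{-1/2})$, the rescaled means have an affinely independent limit, and $d$ exceeds every power of $\log n$. Let $\Delta$ be the smallest squared distance between means, and let $\Delta\sqrt{2\log n/d}\to\beta$. For $0<\beta<\infty$ we find the exact limiting law of the cluster compositions at every cut into $m$ clusters with $1\ll m\ll n$. It is given by iterating an entropic optimal transport problem. The cut into the true number of clusters has asymptotic error $e^{-\beta/2}$ up to constant factors.

## 1 Introduction

Agglomerative hierarchical clustering builds a dendrogram by repeatedly joining the two closest clusters. It has been a standard tool for gene expression data since Eisen et al. [7], and its behavior for high-dimension, low-sample-size (HDLSS) data has been studied by several authors. Borysov et al. [3] classified the dendrograms that arise from two populations of growing dimension. Egashira et al. [5] located, for fixed sample size, the boundary between separation of two populations and absorption of one by the other. Egashira et al. [6] extended that study to growing samples and several populations. Großwendt et al. [10] and Zhao et al. [17] proved that the linkage of Ward [15] recovers well-separated clusters. Even et al. [8] proved exact recovery by single linkage when the squared mean separation $\Delta$ exceeds a large multiple of $\log n+\sqrt{d\log n}$, for unit noise variance.

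These recovery results concern signals that dominate the fluctuation of one squared distance, which has order $\sqrt d$. Clustering is possible far below that level. Giraud and Verzelen [9] and Ndaoud [12] showed that two spherical Gaussian populations can be clustered consistently once $\Delta\gg1+\sqrt{d/n}$, and Ndaoud [12] showed that this is necessary. In the range between, a single distance carries almost no information, and a wrong merge is never undone. On the other hand, as noted in [5], Ward's linkage multiplies the signal by the cluster size. It is therefore unclear what the dendrogram contains in this range.

In this paper we answer this question under assumptions (A-i)–(A-iii) of Section 3. They describe spherical Gaussian populations with comparable sizes and separations and nearly equal variances, in any dimension exceeding all powers of $\log n$. We show that Ward's method, at each of its lower levels, asymptotically solves an entropic optimal transport problem. This gives the exact limiting law of the cluster compositions when $\Delta\asymp\sqrt{d/\log n}$, and the misclassification rate up to constant factors. To our knowledge, no such limit law was known for Ward's method.

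The transport plans come from the matrix scaling of Sinkhorn [13]; see also Cuturi [4]. Ashlagi et al. [2] met matrix scaling in random stable matchings, and Ahlberg et al. [1] analyzed one round of greedy matching with independent costs. We use a leave-out argument and the differential equation method, for which see Wormald [16]. The difficulty here is that the costs are dependent and the rounds overlap.

## 2 Formulation of Hierarchical Clustering

### 2.1 Ward's linkage

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent, with $n_i$ of them from population $\Pi_i$, $i=1,\dots,g$, where $g\ge2$ is fixed. Clusters are subsets of $\{1,\dots,n\}$, and we write $a=|A|$, $b=|B|$. Starting from singletons, Ward's method repeatedly merges the pair minimizing
$$D(A,B)=\sqrt{2ab/(a+b)}\,\|\bar x_A-\bar x_B\|.$$
Let $\mathcal P_m$ be the resulting partition into $m$ clusters. The *composition* $p_A$ is the vector of proportions of the populations in $A$. It lies in the simplex with vertices $e_1,\dots,e_g$. Put
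$$\hat\nu_m=\sum_{A\in\mathcal P_m}\frac{|A|}{n}\,\delta_{p_A}.$$
Let $\mathrm{Err}_n$ be the fraction of points misclassified by $\mathcal P_g$ under the best one-to-one matching of clusters with populations.

### 2.2 The Sinkhorn recursion

Fix $\beta\in[0,\infty)$, positive weights $\pi_i$ with sum one, and real numbers $\gamma_i$. Fix affinely independent $\zeta_1,\dots,\zeta_g\in\mathbb R^{g-1}$ with minimum pairwise distance $1$. Put $\|p-p'\|_\zeta=\|\sum_i(p_i-p_i')\zeta_i\|$. On the set $\mathbb S_j$ of compositions of $2^j$ points, define the positive semidefinite matrix
$$K_j(p,p')=\exp\bigl(-\beta2^{j-1}\|p-p'\|_\zeta^2\bigr).$$
For a positive probability vector $\nu$ on $\mathbb S_j$, there is a unique positive vector $f$ such that
$$\Gamma(p,p')=f(p)K_j(p,p')f(p')$$
has both marginals $\nu$. Indeed, $f$ minimizes the strictly convex, coercive function $\frac12f^{\top}K_jf-\sum_p\nu(p)\log f(p)$, and it depends continuously on $\nu$. This $\Gamma$ is the entropic optimal transport plan from $\nu$ to itself. Let $T_j\nu$ be the law of $(X+X')/2$ for $(X,X')\sim\Gamma$. It is positive on $\mathbb S_{j+1}$.

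Let $\varphi_2$ be the $N(0,2)$ density and $\rho(y)=\sum_i\pi_i\varphi_2(y-\gamma_i)$. Define
$$\nu_0^y=\sum_i\frac{\pi_i\varphi_2(y-\gamma_i)}{\rho(y)}\,\delta_{e_i},\qquad \nu^y_{j+1}=T_j\nu_j^y,\qquad \nu_j=\int\nu_j^y\,\rho(y)\,dy .$$
The integral of any convex function against $\nu_j$ is nonincreasing in $j$. Polynomials on the simplex are differences of convex functions, so $\nu_j$ converges weakly to a law $\nu_\infty$. If the $\gamma_i$ are equal, $y$ plays no role.

We measure the impurity of a composition by $v(p)=\sum_ip_i\|e_i-p\|_\zeta^2$. If $p_i$ is a largest coordinate of $p$, then, with constants depending only on $\zeta$,
$$v(p)\asymp1-p_i\asymp\|p-e_i\|_\zeta. \tag{2.1}$$

## 3 Asymptotic behaviors

All population parameters may depend on $n$. We assume the following as $n\to\infty$.

**(A-i):** $n_i/n\to\pi_i>0$, and $\log d/\log\log n\to\infty$.

**(A-ii):** $\Pi_i=N(\mu_i,\sigma_i^2I_d)$, and $\sqrt d\,(\sigma_i^2-1)\to\gamma_i\in\mathbb R$.

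**(A-iii):** $\Delta=\min_{i\ne i'}\|\mu_i-\mu_{i'}\|^2>0$ satisfies $\|\mu_i-\mu_{i'}\|^2/\Delta\to\|\zeta_i-\zeta_{i'}\|^2$, with $\zeta$ as in Section 2.2, and
$$\beta_n=\Delta\sqrt{2\log n/d}\to\beta\in[0,\infty].$$

Condition (A-i) allows both $d\gg n$ and $d\ll n$. Condition (A-ii) fixes the unit of measurement and lets the traces of the covariance matrices differ by $O(\sqrt d)$. For $g=2$, the condition involving $\zeta$ is automatic.

**Theorem 3.1.** *Assume (A-i)–(A-iii). Suppose that $0<\beta<\infty$, or that $\beta=0$ and $\gamma_1=\dots=\gamma_g$. If $m\to\infty$ and $m/n\to0$, then $\hat\nu_m\to\nu_\infty$ weakly in probability.*

In particular, labeling each cluster of $\mathcal P_m$ by its most frequent population gives an error rate converging to $\int(1-\max_ip_i)\,d\nu_\infty$. In the second case of the theorem, $\nu_\infty=\delta_\pi$, so these cuts are asymptotically uninformative.

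The recursion describes the dendrogram itself. Almost all points first form pairs, then quadruples, and so on, and $\nu_j$ is the limiting composition law at size $2^j$. For two populations with equal sizes and variances, for example, a fraction $1/(1+e^{\beta/2})$ of the pairs is mixed. The variable $y$ is the normalized squared length of a point. The lower merges join points with nearly the same $y$, and this is how unequal variances enter.

**Theorem 3.2.** *Assume (A-i)–(A-iii). There are $c,C>0$, depending only on $\pi,\gamma,\zeta$, such that*
$$ce^{-\beta/2}-o_P(1)\le\mathrm{Err}_n\le Ce^{-\beta/2}+o_P(1).$$
*In particular, $\mathrm{Err}_n\to0$ in probability if and only if $\beta=\infty$.*

Thus Ward's method can be consistent when $\Delta/\sqrt d\to0$, although a within-population distance and a between-population distance are then asymptotically indistinguishable. However, for $d\ge n$ it needs $\Delta\gg\sqrt{d/\log n}$, whereas the optimal two-population condition in [12] is $\Delta\gg\sqrt{d/n}$. We do not claim that $\mathrm{Err}_n$ itself converges.

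**Proposition 3.3.** *(1) For every $\beta\in(0,\infty)$, $\nu_\infty$ is not a point mass.*

*(2) There are $c,C>0$, depending only on $\pi,\gamma,\zeta$, such that for all $\beta\in[0,\infty)$,*
$$ce^{-\beta/2}\le\int v\,d\nu_1\le\int v\,d\nu_\infty\le Ce^{-\beta/2}.$$

By (1), the cuts in Theorem 3.1 carry information about the labels at every positive $\beta$. In the HDLSS order of limits, the covariance need not be spherical.

**Corollary 3.4.** *Let $\Pi_i=N(\mu_i,\Sigma)$ with $\mathrm{tr}(\Sigma^4)/\mathrm{tr}(\Sigma^2)^2\to0$ as $d\to\infty$. For each fixed $n$, suppose that $\|\mu_i-\mu_{i'}\|^2/\sqrt{\mathrm{tr}(\Sigma^2)}\to\theta_n\|\zeta_i-\zeta_{i'}\|^2$ with $0<\theta_n<\infty$. Suppose that $n_i/n\to\pi_i>0$ and $\theta_n\sqrt{2\log n}\to\beta$. Then the conclusions of Theorem 3.1 (for $\beta<\infty$) and Theorem 3.2 hold, with all $\gamma_i=0$, when first $d\to\infty$ and then $n\to\infty$.*

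## 4 Proofs

Section 4.2 computes the rate at which clusters merge. Section 4.3 shows that they grow by doubling. Section 4.4 derives the recursion, and Section 4.5 shows that the remaining merges change the compositions very little.

### 4.1 Preliminaries

Put $L=\log n$, $\lambda=\sqrt{2L}$, $N=n/\lambda$ and $n_*=\min(n,d)$. Define $\Omega$ and $\eta$ by
$$\log\Omega=\min\{(\log L)^2,(\log n_*\log L)^{1/2}\},\qquad\eta=(\log\Omega)/\lambda.$$
Then $L^C\ll\Omega\ll n_*^c$ for all constants $c,C>0$, and $\eta\log L\to0$. We write "poly" for a quantity bounded by a fixed power of $L$. A probability is *negligible* if it is $O(e^{-cL^6})$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail.

After a rigid motion, $\mu_1=0$ and all means lie in the first $g-1$ coordinates. Write $x_l=(w_l,z_l)$ with $w_l\in\mathbb R^{g-1}$. From now on $d$ denotes the dimension of $z_l$, which does not affect the assumptions. Put
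$$z_A=\frac1{\sqrt a}\sum_{l\in A}z_l,\quad q_A=\frac{\|z_A\|^2-d}{\sqrt d},\quad G_{AB}=\frac{\langle z_A,z_B\rangle}{\sqrt d},\quad\vartheta_{AB}=\frac{ab}{a+b}\frac{\|\bar w_A-\bar w_B\|^2}{\sqrt d}.$$
The *height* of a pair is
$$h_{AB}=\frac{D(A,B)^2/2-d}{\sqrt d}=\vartheta_{AB}+q_A+q_B-q_{A\cup B}. \tag{4.1}$$
There are almost surely no ties. Successive merge heights increase, because
$$(a+b+|F|)\,h_{A\cup B,F}=(a+|F|)\,h_{AF}+(b+|F|)\,h_{BF}-|F|\,h_{AB}.$$
We treat height as time. A cluster is *alive at $h$* if it is present after all merges of height less than $h$.

Put $r_A(h)=q_A-h$ and $\kappa_{AB}=(a+b)/(2\sqrt{ab})\ge1$. Then
$$h_{AB}\ge h\iff G_{AB}\le t_{AB}(h):=\frac{b\,r_A(h)+a\,r_B(h)}{2\sqrt{ab}}+\kappa_{AB}\vartheta_{AB}, \tag{4.2}$$
and $t_{AB}$ decreases at speed $\kappa_{AB}$.

By [11], $-2\sqrt{ds}\le\chi^2_d-d\le2\sqrt{ds}+2s$ with probability at least $1-2e^{-s}$. A union bound shows that, with probability $1-O(n^{-10})$, every nonempty set $A$ satisfies
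$$-C\sqrt{aL}\le q_A\le C\bigl(\sqrt{aL}+aL/\sqrt d\bigr), \tag{4.3}$$
and also $\max_l\|w_l-Ew_l\|\le C\sqrt L$.

We now define regular clusters, recursively in time.

- Singletons are *regular*.
- A regular cluster $A$ is *active at $h$* if it is alive at $h$, $a\le L^3$, and $r_A(h)\ge\lambda-\eta$.
- A merge at height $h$ is *regular* if it joins two active clusters and $t_{AB}(h)\le\lambda+\eta$. The union is then regular.

Active pairs have $t_{AB}\ge\kappa_{AB}(\lambda-\eta)$, and $\kappa_{AB}>1.06$ for distinct powers of two. Hence, for large $n$, regular merges join clusters of equal size $2^j$. For these, $t_{AB}=(r_A+r_B)/2+\vartheta_{AB}$. By (4.1), at a regular merge,
$$\vartheta_{AB}\le2\eta,\qquad r_A+\vartheta_{AB}\in[\lambda-\eta,\lambda+3\eta],\qquad r_{A\cup B}=r_A+r_B+\vartheta_{AB}\in[2\lambda-2\eta,2\lambda+2\eta]. \tag{4.4}$$
Consequently a regular cluster of size $2^j$ satisfies
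$$q_A=q_{\{l\}}+j\lambda+O(j\eta)\quad\text{for every }l\in A. \tag{4.5}$$
Its proper subclusters were active throughout their lives.

### 4.2 Merge rates

**Lemma 4.1.** *Let $X,Y$ be Gaussian vectors in $\mathbb R^m$ whose means and covariances differ entrywise by at most $\varepsilon$. For $\delta\ge\varepsilon$ and $t\in\mathbb R^m$,*
$$P(X\le t)\le P(Y\le t+3\delta\mathbf 1)+(m+1)e^{-\delta^2/(4\varepsilon)}.$$

*Proof.* Add one common $N(0,\varepsilon)$ variable to all coordinates of $Y$. Add independent centered normal variables, of variances at most $2\varepsilon$, to the coordinates of $X$ so that the variances match. The new $Y$ has the larger covariances. By Slepian's inequality [14], its centered lower-orthant probabilities are therefore the larger. Each added variable costs a shift $\delta$, outside its tail event, and the means cost a shift $\varepsilon$. ∎

Let $\mathcal F_h$ be generated by all $w_l$, all $\|z_l\|$, and the merges up to $h$ with their heights. By (4.1), activity and $t_{AB}(h)$ are predictable.

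**Proposition 4.2.** *There is $c>0$ such that, for all predictable $\psi_{AB}(h)\in[0,1]$ vanishing unless $A$ and $B$ are active at $h$,*
$$E\sup_h\Bigl|\sum_{\substack{A,B\text{ merged}\\ h_{AB}\le h}}\psi_{AB}(h_{AB})-\int_{-\infty}^h\sum_{\{A,B\}}\psi_{AB}\,\kappa_{AB}\,\varphi(t_{AB})\,ds\Bigr|\le Cn\,n_*^{-c}.$$
*Moreover, with probability tending to one, no active cluster merges with a cluster of size greater than $L^{12}$.*

*Proof.* **Step 1: leaving a set out.** Fix a set $A$ with $a\le L^3$. Run Ward's method separately on $A$ and on $A^c$. The full run is the union of these runs until the height $\tau_A$ of its first merge across $A$ and $A^c$.

Let $\mathcal G_A$ be generated by all $w_l$, the vectors $z_l$ for $l\notin A$, and the Gram matrix of $(z_l)_{l\in A}$. It determines both separate runs and their thresholds. By (4.2), the event $\{\tau_A\ge h\}$ is almost surely the intersection of the *constraints*
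$$G_{A'B'}\le t_{A'B'}. \tag{4.6}$$
Here $A'\subset A$ and $B'\subset A^c$ range over pairs that are alive together in the separate runs at some height at most $h$. The threshold is evaluated at the last such height.

Put $\Psi_A(h)=P(\tau_A\ge h\mid\mathcal G_A)$. Suppose that $A$ and $B$ are alive at $h$ in the separate runs, and write $t=t_{AB}(h)$. Let $f_{AB}$ be the density of $G_{AB}$ given $\mathcal G_A$. Let $\Psi^t$ be the probability of all constraints other than $(A,B)$, given $\mathcal G_A$ and $G_{AB}=t$. Given $\mathcal G_A$ and $\tau_A\ge h$, the hazard rate for merging $A$ with $B$ is
$$\alpha_{AB}(h)=\kappa_{AB}\,f_{AB}(t)\,\Psi^t/\Psi_A(h).$$

Call $(A,h)$ *good* if (4.3) holds for all subsets of $A$ and of $A^c$, and $\Psi_A(h)\ge e^{-2L^4}$. This property is $\mathcal G_A$-measurable. We have $P(\Psi_A(\tau_A)<\varepsilon)\le\varepsilon$, and there are at most $e^{L^4}$ sets $A$. So, outside an event of probability $O(n^{-10})$, all $(A,h)$ with $h\le\tau_A$ are good.

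We claim that, if $(A,h)$ is good and $A,B$ are active in the separate runs, then
$$\frac{\alpha_{AB}(h)}{\kappa_{AB}\varphi(t)}=1+O(n_*^{-c})\ \text{ for }t\le1.1\lambda,\qquad\frac{\alpha_{AB}(h)}{\kappa_{AB}\varphi(t)}\le2\ \text{ for }t\le L^3. \tag{4.7}$$

**Step 2: Gaussian replacement.** Call $B'$ *large* if $b'=|B'|>L^{12}$. At the heights $h'$ occurring in (4.6), we have $r_{A'}\ge\lambda-\eta$ and $h'\le q_{A'}\le CL^2$. Hence $r_{B'}\ge-C\sqrt{b'L}-CL^2$, and for large $B'$,
$$t_{A'B'}\ge\sqrt{b'}/(2L^{3/2})-CL^2\ge\sqrt{b'}/L^2. \tag{4.8}$$
Also, (4.3) for sets of size at most two gives $\langle z_l,z_{l'}\rangle/d=1_{\{l=l'\}}+O(\mathrm{poly}/\sqrt d)$ when $l,l'$ are both in $A$ or both in $A^c$.

Let $Z$ be the matrix with rows $z_l$, $l\in A$. Let $\Xi$ be an independent standard Gaussian matrix of the same shape. Write $u_F=|F|^{-1/2}1_F$ for any set $F$. In an orthonormal basis of $\mathbb R^A$ beginning with $u_A$, let $\Lambda$ and $\Lambda'$ be the lower triangular Cholesky factors of $ZZ^\top$ and $\Xi\Xi^\top$. By rotation invariance, $\Lambda\Lambda'^{-1}\Xi$ has the law of $Z$ given $\mathcal G_A$.

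In this representation, $G_{AB}$ is a function of the angle between $\Xi^\top u_A$ and $e=z_B/\|z_B\|$. Conditioning further on $G_{AB}=t$ amounts to replacing the coordinate $u_A^\top\Xi e$ by the value $t'$ that produces the prescribed angle. Let $0\le t\le L^3$. Outside a negligible event, with or without this conditioning,
$$t'=t+O(\mathrm{poly}/\sqrt d),\qquad\Lambda\Lambda'^{-1}=I+O(\mathrm{poly}/\sqrt d),\qquad\|\Xi z_{B'}\|\le CL^3\|z_{B'}\|,$$
the last bound holding for all of the at most $2n$ clusters $B'$.

For large $B'$ it follows that $|G_{A'B'}|\le CL^3(1+b'L/d)^{1/2}<\sqrt{b'}/L^2$. By (4.8), the constraints with large $B'$ fail with negligible probability. This argument uses only (4.3) and the activity of $A$. A union bound over $A$ therefore proves the last assertion of the proposition.

For the other constraints,
$$G_{A'B'}=u_{A'}^\top\Xi z_{B'}/\sqrt d+O(\mathrm{poly}/\sqrt d),$$
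where $\Xi$ is standard Gaussian, conditioned on $u_A^\top\Xi e=t$ in the second case. Compare the leading terms with $G^*_{A'B'}=u_{A'}^\top Wu_{B'}$. Here $W$ is a standard Gaussian $A\times A^c$ matrix, conditioned on $G^*_{AB}=t$ in the second case. In both cases the means and covariances agree within $\mathrm{poly}/\sqrt d$.

Put $\delta=d^{-1/5}$. By Lemma 4.1, up to negligible errors, $\Psi_A(h)$ and $\Psi^t$ lie between the corresponding probabilities for $G^*$ with all thresholds shifted by $-\delta$ and by $+\delta$.

**Step 3: independent blocks.** Call the maximal non-large clusters of the $A^c$-run, among those born before $h$, *blocks*. They partition $A^c$, and $B$ is one of them. Constraints for different blocks involve disjoint columns of $W$.

Let $Q_F(s)$ be the probability of the constraints of block $F$, with thresholds shifted by $s$. Put $Q=\prod_{F\ne B}Q_F$. Let $Q_B^t$ be the conditional version of $Q_B$, with the constraint $(A,B)$ omitted. Up to negligible errors,
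$$Q_B(-\delta)Q(-\delta)\le\Psi_A(h)\le Q_B(\delta)Q(\delta),\qquad Q_B^t(-\delta)Q(-\delta)\le\Psi^t\le Q^t_B(\delta)Q(\delta).$$

Block $B$ has poly many constraints, all with thresholds at least $\lambda-\eta$. Any $G^*_{A'B'}$ in it other than $G^*_{AB}$ has correlation $\sqrt{|A'||B'|/(ab)}\le1/\sqrt2$ with $G^*_{AB}$. For $t\le1.1\lambda$, its conditional mean is therefore at most $0.78\lambda$. Hence $Q_B(\pm\delta)=1-O(n^{-c})$, and $Q_B^t(\pm\delta)=1-O(n^{-c})$ when $t\le1.1\lambda$.

For another block $F$, subtracting $2\delta$ from all its entries maps the event with shift $\delta$ into the event with shift $-\delta$. This translation has length $\delta\cdot\mathrm{poly}$. Outside a negligible set, its likelihood ratio is within $\varepsilon=\delta\cdot\mathrm{poly}$ of one. Apply this to the event and to its complement. With $Q_F=Q_F(\delta)$ we obtain, up to negligible errors,
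$$Q_F(-\delta)\ge Q_F-\varepsilon\min(Q_F,1-Q_F)\ge Q_F\{1-2\varepsilon\log(1/Q_F)\}.$$
Goodness gives $Q(\delta)\ge e^{-2L^4}/2$. So the negligible errors are harmless, and multiplying over blocks gives $Q(-\delta)/Q(\delta)\ge1-O(n_*^{-c})$.

Finally, $G_{AB}$ equals $\|z_A\|\|z_B\|/\sqrt d$ times one coordinate of a uniform unit vector. Thus $f_{AB}(t)=(1+O(\mathrm{poly}/\sqrt d))\varphi(t)$ for $|t|\le L^3$, and $P(G_{AB}>L^3\mid\mathcal G_A)$ is negligible. This proves (4.7).

**Step 4: summation.** In each unordered pair, let $A$ be the set containing the smallest index. Until $\tau_A$, any predictable process agrees with a $\mathcal G_A$-measurable function of $h$. Hence the $\mathcal F$-intensity of the merge of $A$ and $B$ is the predictable projection of $1\{A,B\text{ alive}\}\,\alpha_{AB}$. We show that
$$E\sum_{\{A,B\}}\int1\{A,B\text{ active}\}\,|\alpha_{AB}-\kappa_{AB}\varphi(t_{AB})|\,dh=O(n\,n_*^{-c}).$$
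There are fewer than $n$ merges and at most $2n^2$ pairs of dendrogram clusters. The contributions are as follows.

- Good pairs with $t\le1.1\lambda$ give $O(n\,n_*^{-c})$, by (4.7).
- Good pairs with $1.1\lambda<t\le L^3$ give $O(n^2\bar\Phi(1.1\lambda))=O(n^{0.8})$. So does the $\varphi$ term for $t>L^3$.
- The $\alpha$ term for good pairs with $t>L^3$ is at most $2ne^{3L^4}$ times a negligible probability.
- Pairs that are not good give $O(n^2\cdot n^{-10})$.

By Jensen's inequality, the same bound holds for the projected intensities. The compensated sum over merges is a martingale with quadratic variation at most $n$. Doob's inequality completes the proof. ∎

### 4.3 Growth by doubling

Put $h_*=\frac52\lambda\log_2L$.

**Lemma 4.3.** *With probability tending to one, all but $n\Omega^{-1/5}$ points lie in active clusters at height $h_*$, and these clusters have size $\asymp L^{5/2}$.*

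*Proof.* By (4.3)–(4.5), a regular cluster of size $2^j\ge2$ is born at height $j\lambda+O(\lambda)$. A regular cluster of size $2^j$ cannot be active beyond height $j\lambda+O(\lambda)$. This gives the statement on sizes. It also shows that the cap $L^3$ is not reached before $h_*$.

Before $h_*$, call a cluster *faulty* in either of two cases: it is regular and survives beyond height $q_A-\lambda+\eta$, or it is formed by a non-regular merge of two active clusters. By induction, every inactive alive cluster contains a faulty one.

The first inactive cluster containing a given point has size at most $2L^{12}$, by the last assertion of Proposition 4.2. The maximal dendrogram clusters of size at most $2L^{12}$ are disjoint. Hence the number of points in inactive clusters is at most $2L^{12}$ times the number of faulty clusters.

By Proposition 4.2, the expected number of the second kind is $O(n\,n_*^{-c}+n^2\bar\Phi(\lambda+\eta))=O(n/\Omega)$.

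Group those of the first kind by size, composition, and an interval $[q,q+\eta/8)$ containing $q_A$. There are poly many groups. Two members of a group have $\vartheta_{AB}\le\mathrm{poly}/\sqrt d$. Throughout $[q-\lambda+3\eta/4,\;q-\lambda+\eta]$ both are active and $0\le t_{AB}\le\lambda-\eta/2$, so $\varphi(t_{AB})\ge c\Omega^{1/2}/n$.

Proposition 4.2, with $\psi=1$ on active pairs, bounds the total integrated rate by $2n$ with probability tending to one. The group sizes $M$ therefore satisfy $\sum M(M-1)\le Cn^2\Omega^{-1/2}/\eta$. By the Cauchy–Schwarz inequality, $\sum M\le\mathrm{poly}\cdot n\Omega^{-1/4}$. ∎

The merge rates have a product form. For active clusters of equal size, put
$$\omega_A(h)=\frac{e^{\lambda(\lambda-r_A(h))/2}}{(2\pi)^{1/4}\lambda}\le\Omega^{1/2},\qquad\iota_{AB}=\frac\lambda N\,\omega_A\omega_B\,e^{-\lambda\vartheta_{AB}}=\varphi(\lambda)e^{-\lambda(t_{AB}-\lambda)}.$$
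We allow $A=B$, with $\vartheta_{AA}=0$ and $t_{AA}=r_A$. If $t_{AB}\le\lambda+\eta$, then $\iota_{AB}=(1+O(\eta^2))\varphi(t_{AB})$. The integral of $\iota_{AB}$ over all pairs with $t_{AB}>\lambda+\eta$ or $A=B$ is $O(n/\Omega+\Omega)=O(n/\Omega)$.

Apply Proposition 4.2 to $\psi_{AB}1\{t_{AB}\le\lambda+\eta\}$ and use Markov's inequality. With probability tending to one, simultaneously for all $h$, all sizes $k$, and any prescribed family of poly many symmetric $\psi$,
$$\sum_{\substack{\text{regular merges of two}\\ k\text{-clusters up to }h}}\psi_{AB}=\frac12\int_{-\infty}^h\sum_{A,B}(1+o(1))\,\psi_{AB}\,\iota_{AB}\,ds+O(n/\Omega). \tag{4.9}$$
The inner sum is over ordered pairs of active clusters of size $k$. The $o(1)$ is uniform and does not depend on $h$.

A *grid interval* has endpoints in $L^{-2}\mathbb Z\cap[-L,L]$. A *class* specifies a size, a composition, and a grid interval containing $q$. We use (4.9) for the following $\psi$:

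- $1$, and $\min\{1,\vartheta_{AB}/(2\eta)\}$;
- the average of the indicators that $A$ and $B$ belong to a given class;
- the indicator that merging at height $h$ would produce a given class, the new value of $q$ being $q_A+q_B+\vartheta_{AB}-h$.

Let $\mathcal E$ be the event on which these relations hold, together with (4.3), the bound on $w_l$, and Lemma 4.3. We also require that the empirical distribution function of the $q_{\{l\}}$ in each population be within $n^{-1/3}$ of its expectation. Then $P(\mathcal E)\to1$. **From now on we argue deterministically along an arbitrary sequence of outcomes in $\mathcal E$.**

### 4.4 The lowest levels

**Proposition 4.4.** *Let $\beta<\infty$. Fix $j\ge0$, $p\in\mathbb S_j$ and $s>0$. Uniformly for $y$ in compact sets,*
$$\frac1N\#\{A\text{ regular}:|A|=2^j,\ p_A=p,\ q_A-j\lambda\in[y,y+s/\lambda)\}\to s\,2^{-j}\rho(y)\nu_j^y(p). \tag{4.10}$$
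*The fraction of points in regular clusters of size $2^j$ and composition $p$ tends to $\nu_j(p)$.*

*Proof.* The second claim follows from the first by summing over intervals, since the limiting fractions add up to one. For $j=0$, (4.10) follows from the definition of $\mathcal E$ and the local limit theorem for $\chi_d^2$.

Assume (4.10) for $j$, and put $k=2^j$ and $K=K_j$. For clusters of size $k$ we have $e^{-\lambda\vartheta_{AB}}=(1+o(1))K(p_A,p_B)$ uniformly. Define
$$m_{p,h}=\frac1N\sum_{\substack{A\text{ active at }h\\|A|=k,\ p_A=p}}\omega_A\,\delta_{\omega_A},\qquad F_p(h)=m_{p,h}(0,\infty),$$
$$H_p(h)=\int_{-\infty}^he^{-\lambda(h-h')/2}(KF)_p(h')\,\lambda\,dh'.$$
The vector $H$ lies in the range of $K$, and its coordinates are comparable. Also $H_p\le2\lambda\Omega^{1/2}$.

**Step 1: survival.** Take a class of size $k$ and composition $p$ whose interval $I$ has length at most $3/\lambda$. Let $M_I$ count all its regular members, and let $M_I(h)$ count those active at $h$. Let $\omega^\pm(h)$ be the extreme values of $\omega$ for $q\in I$.

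By (4.4), all members are born before $h_I=\inf I-3\lambda/2$, and none enters a regular merge before then. For $h\ge h_I$, (4.9) gives
$$M_I(h)=Y(h)-\int_{h_I}^hM_I(h')\chi(h')\,dh',\qquad Y(h)=M_I-O_I(h)+O(n/\Omega).$$
Here $\chi$ lies between $(1\mp o(1))\lambda\omega^\mp(KF)_p$. The term $O_I(h)$ counts members lost other than by a regular merge. It is nondecreasing, and it is at most $n\Omega^{-1/5}$ for $h\le h_*$.

With $X(h)=\int_{h_I}^h\chi$, the solution is
$$M_I(h)=e^{-X(h)}Y(h)+\int_{h_I}^h\{Y(h)-Y(h')\}\chi(h')e^{X(h')-X(h)}dh'.$$
Moreover, $\int_{h_I}^h\lambda\omega^\pm(KF)_p=\omega^\pm(h)H_p(h)+o(1)$, because $\omega^\pm(h_I)\le n^{-1/2}$. Therefore
$$\begin{aligned}M_I(h)&\le(1+o(1))M_Ie^{-(1-o(1))\omega^-H_p}+O(n/\Omega),\\ M_I(h)&\ge(1-o(1))M_Ie^{-(1+o(1))\omega^+H_p}-O(n\Omega^{-1/5}).\end{aligned} \tag{4.11}$$

**Step 2: the weights.** Let $h-(j-1)\lambda$ range over a compact set. Clusters with $\omega<L^{-2}$ contribute at most $1/L$ to $F_p$. The others have $q_A=h+\lambda+o(1)$, so (4.10) applies to them. An interval of length $s$ in $\log\omega$ has length $2s/\lambda$ in $q$. For integers $i$ with $L^{-2}/e\le e^i\le\Omega^{1/2}$, (4.11) gives
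$$m_{p,h}[e^i,e^{i+1}]\le Ce^i\exp(-ce^iH_p)+Ce^i\lambda/\Omega. \tag{4.12}$$
The last terms sum to $O(1/L)$. Hence $F_p\le C/H_p+C/L$.

Now let $h_n-(j-1)\lambda\to y$, and put $R_p=2^{1-j}\rho(y)\nu_j^y(p)>0$. Suppose that $H_p(h_n)\to H<\infty$. Applying (4.10) and (4.11) on short intervals shows that $m_{p,h_n}\to R_pe^{-\omega H}d\omega$ vaguely on $(0,\infty)$. If $H=0$, it follows that $F_p(h_n)\to\infty$. If $H>0$, then (4.12) makes the convergence weak, and $F_p(h_n)\to R_p/H$.

**Step 3: the Sinkhorn equation.** In the time variable $u=\lambda h$,
$$H_p'=-H_p/2+(KF)_p\le-H_p/2+C/H_p+1.$$
So $H_p'\le-H_p/4$ whenever $H_p$ exceeds a constant. Start one unit of height earlier, where $H_p\le2\lambda\Omega^{1/2}$. Since $\lambda\gg\log\Omega$, we obtain $H_p\le C$ on compact ranges of $h-(j-1)\lambda$. It follows that $H_p^2$ is uniformly Lipschitz in $u$.

Along a subsequence, $u\mapsto H(h_n+u/\lambda)$ thus converges locally uniformly to a bounded function $H(u)$ on all of $\mathbb R$. This limit is positive. Indeed, $e^{u/2}H_p(u)$ is nondecreasing, so a zero at $u_0$ would force $H_p=0$ for all $u\le u_0$. Then $F_p\to\infty$ there, and Fatou's lemma would contradict the boundedness of $H_p$.

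By Step 2 and bounded convergence,
$$H'=-H/2+KF,\qquad F_p=R_p/H_p.$$
Let $F^*$ be the positive solution of $F_p^*(KF^*)_p=R_p/2$, as in Section 2.2. Put $H^*=2KF^*$, so that $F^*_p=R_p/H_p^*$. Let $K^+$ be the pseudo-inverse of $K$, and put $U=(H-H^*)^\top K^+(H-H^*)$. Since $H-H^*$ lies in the range of $K$,
$$U'=-U+2\sum_pR_p(H_p-H_p^*)(1/H_p-1/H_p^*)\le-U.$$
A bounded nonnegative function on $\mathbb R$ satisfying this inequality is zero. Hence $H\equiv H^*$.

We conclude that, for every sequence with $h_n-(j-1)\lambda\to y$, the measure $m_{p,h_n}$ converges weakly to an absolutely continuous measure of mass $F_p^*$. In particular $H_p$ is bounded below on compact ranges, so (4.12) gives, uniformly on such ranges,
$$m_{p,h}\{|\log\omega|\ge s\}\le Ce^{-s}+C/L\qquad(s\ge0). \tag{4.13}$$

**Step 4: the next level.** Let $y_n\to y$. Put $h_n=(j-1)\lambda+y_n+(4/\lambda)\log((2\pi)^{1/4}\lambda)$. By (4.4), a regular merge at height $h=h_n+u/\lambda$ satisfies
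$$\lambda\{q_{A\cup B}-(j+1)\lambda-y_n\}=u-2\log(\omega_A\omega_B)+\lambda\vartheta_{AB}.$$
Also by (4.4), only $|u|\le C\log\Omega$ can put the left side in $[0,s)$.

Approximate the target interval from inside and outside by grid intervals, and apply (4.9) between these two heights. The count in (4.10) for level $j+1$, location $y_n$ and composition $p''$, divided by $N$, becomes
$$\frac12\sum_{p+p'=2p''}K(p,p')\int_{|u|\le C\log\Omega}\iint1\{u-2\log(\omega\omega')-\log K(p,p')+o(1)\in[0,s)\}\,dm_{p,h}\,dm_{p',h}\,du,$$
up to a factor $1+o(1)$ and an additive $o(1)$.

By (4.13), the inner double integral is at most $Ce^{-|u|/4}+C/L$, and $(\log\Omega)/L\to0$. Dominated convergence and Fubini's theorem give the limit
$$\frac s2\sum_{p+p'=2p''}F_p^*K(p,p')F_{p'}^*=s\,2^{-j-1}\rho(y)\,(T_j\nu_j^y)(p'').$$
The sequence $y_n$ was arbitrary and the limit is continuous in $y$. This proves (4.10) for $j+1$. ∎

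### 4.5 The higher levels

**Lemma 4.5.** *For every finite measure $F$ on $\mathbb R^{g-1}$ and $s\in\{2,4\}$,*
$$\iint\|\xi-\xi'\|^se^{-\|\xi-\xi'\|^2/2}\,dF\,dF\le C_g\iint e^{-\|\xi-\xi'\|^2/2}\,dF\,dF.$$

*Proof.* Let $F_i$ be the masses of the unit lattice cubes. The left side is at most $C\sum_{i,i'}e^{-\|i-i'\|}F_iF_{i'}\le C\sum_iF_i^2$. The integral on the right is at least $e^{-g/2}\sum_iF_i^2$. ∎

For a partition $\mathcal P$, put $V(\mathcal P)=n^{-1}\sum_{A\in\mathcal P}|A|\,v(p_A)$. Let $\mathcal Q_j$ consist of the regular clusters of size $2^j$, with the remaining $o(n)$ points as singletons.

**Lemma 4.6.** *Let $0<\beta\le\infty$ and fix $j\ge0$. Uniformly in $m\ge3$, and with $C$ independent of $j$,*
$$V(\mathcal P_m)\le V(\mathcal Q_j)+C2^{-j}/\beta+Cm^{-2/(g-1)}+o(1).$$

*Proof.* Let $S(\mathcal P)$ be $n^{-1}$ times the within-cluster sum of squares of the vectors $w_l/\sqrt\Delta$. Since $\Delta/L\to\infty$, these vectors are bounded, and $S=V+o(1)$ uniformly over partitions. A merge increases $S$ by $\lambda\vartheta_{AB}/(n\beta_n)$.

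For clusters of size $k$, we have $\lambda\vartheta_{AB}=\|\xi_A-\xi_B\|^2/2$ with $\xi_A=(\lambda k/\sqrt d)^{1/2}\bar w_A$. Lemma 4.5, applied to $\sum_A\omega_A\delta_{\xi_A}$, gives
$$\sum_{A,B}\lambda\vartheta_{AB}\,\iota_{AB}\le C\sum_{A,B}\iota_{AB}$$
at every height. There are at most $n/(2k)$ regular merges of $k$-clusters, and each has $\vartheta_{AB}\le2\eta$. Apply (4.9) with $\psi=1$ and with $\psi=\min\{1,\vartheta_{AB}/(2\eta)\}$. It follows that $\sum\lambda\vartheta_{AB}\le Cn/k$ over these merges, uniformly in $k\le L^3$.

Let $\mathcal P_{m_1}$ be the partition at height $h_*$. Lemma 4.3 gives $m_1\le CnL^{-5/2}$. Summing the last bound over $k=2^j,2^{j+1},\dots$ gives
$$S(\mathcal P_{m_1})\le S(\mathcal Q_j)+C2^{-j}/\beta_n+o(1).$$
This settles $m\ge m_1$.

Let $m<l\le m_1$. At least $l/2$ clusters of $\mathcal P_l$ have size at most $2n/l$. Two of them have means of $w/\sqrt\Delta$ within $Cl^{-1/(g-1)}$. By (4.1) and (4.3), the next merge therefore has height at most
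$$C(\beta_n/\lambda)\,n\,l^{-1-2/(g-1)}+C\sqrt{nL/l}+CnL/(l\sqrt d).$$
Now sum (4.1) over the merges from $\mathcal P_{m_1}$ to $\mathcal P_m$. The $q$ terms telescope. By (4.3), $\sum_A|q_A|\le C(\sqrt{nm_1L}+nL/\sqrt d)$ for both partitions. Hence
$$S(\mathcal P_m)-S(\mathcal P_{m_1})\le Cm^{-2/(g-1)}+\frac{C\lambda}{\beta_n}\Bigl(\sqrt{\frac{m_1L}n}+\frac{L^2}{\sqrt d}\Bigr).$$
The last term is $O(L^{-1/4})$. ∎

### 4.6 Proof of Proposition 3.3

Fix $y$, and let $(X,X')$ have the coupling $\Gamma$ of $\nu_j^y$. Put $k=2^j$.

**(1)** Put $Y=\sqrt{\beta k}\sum_i(X_i-EX_i)\zeta_i$, and define $Y'$ in the same way from $X'$. Let $U_j=E\|Y\|^2$, so that
$$U_{j+1}=U_j+E\langle Y,Y'\rangle=2U_j-\tfrac12E\|Y-Y'\|^2.$$
Lemma 4.5 bounds the second and fourth moments of $Y-Y'$ uniformly in $j$. Thus $2^{-j}(U_j-C)$ is nondecreasing for some $C$. It suffices to show that $U_j$ is unbounded, for then $\nu_j^y$ retains a positive variance in the limit.

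Suppose that $U_j$ is bounded. The Markov operator of $\Gamma$ is a positive semidefinite contraction, so $E\langle Y,Y'\rangle\ge E\|E(Y'\mid Y)\|^2$. Hence $U_j$ is nondecreasing, and both sides of this inequality tend to zero. Since $Y-E(Y'\mid Y)$ is bounded in $L^4$, the variables $\|Y\|^2$ are uniformly integrable.

Let $Y_1,\dots,Y_4$ be independent copies of $Y$. The density of $\Gamma$ with respect to the product of its marginals has the form $J(\xi,\xi')=f(\xi)f(\xi')e^{\langle\xi,\xi'\rangle}$. Therefore
$$E\bigl[(J(Y_1,Y_2)-1)\log J(Y_1,Y_2)\bigr]=E\langle Y,Y'\rangle\to0,$$
so $J(Y_1,Y_2)\to1$ in probability. Taking a cross-ratio shows that $\langle Y_1-Y_2,Y_3-Y_4\rangle\to0$ in probability. By uniform integrability, its second moment tends to zero. But that moment equals $4\,\mathrm{tr}(\mathrm{Cov}(Y)^2)\ge4U_0^2/(g-1)>0$, a contradiction.

**(2)** Put $I_j=\int v\,d\nu_j^y$. Then $I_0=0$ and $I_{j+1}-I_j=\frac14E\|X-X'\|_\zeta^2$. We use the identity
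$$\Gamma(p,p')=K_j(p,p')\sqrt{\Gamma(p,p)\Gamma(p',p')}.$$

Let $j=0$ and $\varepsilon=\min_i\nu_0^y(e_i)$. Either the off-diagonal mass of $\Gamma$ is at least $\varepsilon/2$, or all diagonal entries are at least $\varepsilon/2$. In the second case, a closest pair of vertices has mass at least $\varepsilon e^{-\beta/2}/2$. So $I_1\ge\varepsilon e^{-\beta/2}/8$ in both cases. Integrating over $y$ gives the lower bound.

For the upper bound we may assume $\beta\ge1$. Pairs with $\|p-p'\|_\zeta\ge k^{-1/4}$ have total mass at most $(k+1)^{2g}e^{-\beta\sqrt k/2}$. The other pairs satisfy $\|p-p'\|_\zeta\le C\{v(p)+v(p')\}$. This follows from (2.1) if $p$ and $p'$ share a largest coordinate. Otherwise $v(p)+v(p')\ge c$: for $k\ge16$ their distance is below $1/2$, and for $k<16$ they range over a finite set and are not both vertices. Thus
$$I_{j+1}\le(1+Ck^{-1/4})I_j+C(k+1)^{2g}e^{-\beta\sqrt k/2}.$$
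Iteration gives $\sup_jI_j\le Ce^{-\beta/2}$, uniformly in $y$. ∎

### 4.7 Proofs of Theorems 3.1 and 3.2 and Corollary 3.4

*Proof of Theorem 3.1.* Fix $j$, and let $\mathcal Q'$ be the common refinement of $\mathcal P_m$ and $\mathcal Q_j$. Dendrogram clusters are nested or disjoint. So $\mathcal Q'$ differs from $\mathcal Q_j$ on at most $m2^j=o(n)$ points. By Proposition 4.4, its size-weighted composition law tends to $\nu_j$.

Let $p^{\mathcal P}(l)$ be the composition of the cluster of $\mathcal P$ containing $l$. By Pythagoras' theorem,
$$\frac1n\sum_l\|p^{\mathcal P_m}(l)-p^{\mathcal Q'}(l)\|_\zeta^2=V(\mathcal P_m)-V(\mathcal Q')=V(\mathcal P_m)-V(\mathcal Q_j)+o(1). \tag{4.14}$$
For $0<\beta<\infty$, Lemma 4.6 bounds this by $C2^{-j}/\beta+o(1)$.

For $\beta=0$ and equal $\gamma_i$, the couplings are products, so $V(\mathcal Q_j)\to(1-2^{-j})v(\pi)$. Since $V(\mathcal P_m)\le v(\pi)+o(1)$, (4.14) is at most $C2^{-j}+o(1)$.

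In both cases, let $n\to\infty$ and then $j\to\infty$. ∎

*Proof of Theorem 3.2.* First, $\mathrm{Err}_n\asymp V(\mathcal P_g)$. The lower bound follows from (2.1). So does the upper bound when the $g$ clusters have distinct most frequent populations. Otherwise some population is not the label of any cluster, and $V(\mathcal P_g)\ge c$.

For $\beta<\infty$, (4.14) with $m=g$ and $j=1$ gives $V(\mathcal P_g)\ge\int v\,d\nu_1-o(1)$. Proposition 3.3 then gives the lower bound of the theorem.

The upper bound is trivial for $\beta=0$, so let $\beta>0$. For every fixed $m\ge g+1$,
$$V(\mathcal P_m)\le Ce^{-\beta/2}+Cm^{-2/(g-1)}+o(1). \tag{4.15}$$
For finite $\beta$, this follows from Lemma 4.6 and Propositions 4.4 and 3.3 by letting $j\to\infty$. For $\beta=\infty$, take $j=0$ in Lemma 4.6.

Let $g<l\le m$. We claim that $\mathcal P_l$ contains two clusters $A,B$ with the same most frequent population such that
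$$a\,v(p_A),\ b\,v(p_B)\le CnV(\mathcal P_l)/l,\qquad\|p_A-p_B\|_\zeta\le Cl^{-1/(g-1)}.$$
For $l<4g$, any two clusters with the same most frequent population will do. For $l\ge4g$, at least $l/2$ clusters satisfy the first bound with $C=2$. At least $l/(2g)$ of these share a most frequent population, and the pigeonhole principle gives the second bound.

Suppose $a\le b$. By (2.1), $a\|p_A-p_B\|_\zeta\le CnV(\mathcal P_l)/l$. Merging $A$ and $B$ would therefore increase $V$ by at most
$$\frac an\|p_A-p_B\|_\zeta^2\le C\,l^{-1-1/(g-1)}V(\mathcal P_l).$$
By (4.1) and (4.3), the increase of $V$ in any merge equals $\lambda h_{AB}/(n\beta_n)+o(1)$. Ward's method minimizes $h_{AB}$, so
$$V(\mathcal P_{l-1})\le\bigl(1+Cl^{-1-1/(g-1)}\bigr)V(\mathcal P_l)+o(1).$$
The product of these factors is bounded independently of $m$. Combine this with (4.15), and let $n\to\infty$ and then $m\to\infty$. ∎

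*Proof of Corollary 3.4.* Fix $n$ and translate so that $\mu_1=0$. Let $i(l)$ be the population of $x_l$. By Lyapunov's central limit theorem, as $d\to\infty$,
$$\Bigl(\frac{\langle x_l,x_{l'}\rangle-\mathrm{tr}(\Sigma)1_{\{l=l'\}}}{\sqrt{\mathrm{tr}(\Sigma^2)}}\Bigr)_{l,l'}\Longrightarrow\bigl(\theta_n\langle\zeta_{i(l)}-\zeta_1,\zeta_{i(l')}-\zeta_1\rangle+W_{ll'}\bigr)_{l,l'}.$$
Here $W$ is symmetric, with independent centered normal entries of variance $1$ above the diagonal and $2$ on it. The cross terms vanish because $\mu_i^\top\Sigma\mu_i\le\|\mu_i\|^2\|\Sigma\|=o(\mathrm{tr}(\Sigma^2))$.

The sequence of merges is almost surely a locally constant function of this matrix. Its limiting law is therefore the same as for $\Sigma=I_d$. Choose $d=d(n)\ge n$ so large that, in the spherical model, the law of the merge sequence is within $1/n$ of this limit in total variation. Then apply Theorems 3.1 and 3.2. ∎

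## References

[1] Ahlberg, D., Deijfen, M., Sfragara, M. (2024). Mean field stable matchings. arXiv:2406.04911.

[2] Ashlagi, I., Braverman, M., Zhao, G. (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.

[3] Borysov, P., Hannig, J., Marron, J.S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124, 465–479.

[4] Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems*, 26.

[5] Egashira, K., Yata, K., Aoshima, M. Hierarchical clustering and its asymptotic behaviors in high-dimensional settings. Extended abstract, University of Tsukuba.

[6] Egashira, K., Yata, K., Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *Journal of Multivariate Analysis*, 199, 105251.

[7] Eisen, M.B., Spellman, P.T., Brown, P.O., Botstein, D. (1998). Cluster analysis and display of genome-wide expression patterns. *Proceedings of the National Academy of Sciences*, 95, 14863–14868.

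[8] Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[9] Giraud, C., Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1, 317–374.

[10] Großwendt, A., Röglin, H., Schmidt, M. (2019). Analysis of Ward's method. arXiv:1907.05094.

[11] Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

[12] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2096–2126.

[13] Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 876–879.

[14] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 463–501.

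[15] Ward, J.H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 236–244.

[16] Wormald, N.C. (1995). Differential equations for random processes and random graphs. *Annals of Applied Probability*, 5, 1217–1235.

[17] Zhao, J., Hao, Y., Rashtchian, C. (2020). Unsupervised embedding of hierarchical structure in Euclidean space. arXiv:2010.16055.
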